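\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\textbf{Proof:}}{\hfill$\square$}
\newcommand{\tr}{\mathbf{tr}}
\newcommand{\diag}{\mathrm{diag}}

\begin{document}

\title{An Elementary Proof of Almost Global Leader-Follower Attitude Synchronization on $SO(3)$ over Undirected Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Li, Feng and Tayebi: over an undirected tree, their distributed control law, whose weighting matrices are positive definite with distinct eigenvalues, almost globally synchronizes heterogeneous rigid bodies to a constant attitude known to one of them. The proof applies the energy argument twice, first to one trajectory and then to the difference of two trajectories near an undesired equilibrium. A single inequality shows both that this equilibrium is unstable and that it attracts a set of measure zero. No incidence matrix, Chetaev theorem, eigenvalue analysis of the Jacobian or invariant manifold theorem is needed.
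\end{abstract}

\section{Introduction}

In leader-follower attitude synchronization, a group of rigid bodies must align with a reference orientation that most of them cannot observe, each body using only what it learns from its neighbors. Since attitudes evolve on the compact manifold $SO(3)$, a smooth time-invariant feedback cannot make the synchronized state globally asymptotically stable \cite{Bhat}. The natural goal is therefore almost global asymptotic stability\footnote{That is, Lyapunov stability together with a basin of attraction whose complement has Lebesgue measure zero.}. An energy argument usually gives convergence to some equilibrium. The real work is to show that the undesired equilibria attract almost no initial conditions.

Li, Feng and Tayebi \cite{LFT} proved such a result for a constant reference and an undirected tree, building on the leaderless analysis in \cite{Leaderless}. They locate the equilibria through a rank lemma for an attitude-dependent incidence matrix and prove instability by Chetaev's theorem. They then exclude zero and imaginary eigenvalues of the Jacobian in two further steps, and conclude with the stable manifold theorem. Their extension to several informed agents and time-varying references \cite{LFT2} is again set up with a rank lemma. For a velocity-free controller, Afshari, Boughellaba and Tayebi \cite{ABT} find a positive eigenvalue of the Jacobian by a continuity argument. One unstable eigenvalue is indeed enough, at the price of invoking the center-stable manifold theorem \cite[Remark 2]{WKK}.

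The closest general result is due to Koditschek \cite{Kod}: a fully damped mechanical system on a compact manifold, whose potential is a Morse function with only one local minimum, is almost globally asymptotically stable. See also \cite[Ch.~6]{BL} and \cite[Proposition 2]{WKK}. That result could be applied after Lemma \ref{le2} below, but doing so would only relocate the difficulty, since its proof goes through hyperbolicity and the stable manifold theorem.

In this paper, we prove the theorem of \cite{LFT}, under the same assumptions, from LaSalle's principle, the differentiability of flows and Fubini's theorem. There are two steps. First, on a tree the relative attitudes are independent coordinates, so the potential can be studied one edge at a time. Second, if two trajectories stay near an equilibrium, then their difference has nonnegative linearized energy. At an undesired equilibrium this energy is negative in some direction, so every line in that direction contains at most one point whose trajectory stays nearby.

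The ingredients have a history. The critical points of the weighted trace function are classical \cite{Kod,BL}, and relative coordinates on a tree are a standard device. Following an indefinite quadratic form along the difference of two orbits is the idea behind the two-variable Lyapunov functions of Lewowicz \cite{Lew} and the cone conditions of Zgliczy\'nski \cite{Zgl}. Our contribution is to observe that the mechanical energy is already such a form for the time-one map, and that this settles the theorem without constructing any invariant manifold. None of the results in these works is assumed.

Section \ref{sec2} fixes the notation and Section \ref{sec3} describes the problem. Section \ref{sec4} contains the theorem and its proof, Section \ref{sec5} gives an example, and Section \ref{sec6} concludes.

\section{Preliminaries}\label{sec2}

\subsection{Notation}
For $x\in\mathbb{R}^3$, let $x^\times$ be the skew-symmetric matrix with $x^\times y=x\times y$. The rotation by $\theta$ about a unit vector $u$ is $\mathcal{R}(\theta,u)=\exp(\theta u^\times)$. For $M\in\mathbb{R}^{3\times3}$, define $\psi(M)\in\mathbb{R}^3$ by $\psi(M)^\times=\frac12(M-M^\top)$. Direct computation gives
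\begin{equation}\label{ident}
\tr(Mx^\times)=-2x^\top\psi(M),\quad (x^\times)^2=xx^\top-\|x\|^2I_3 .
\end{equation}
For $R\in SO(3)^N$ and $\xi=[\xi_1^\top\ \cdots\ \xi_N^\top]^\top\in\mathbb{R}^{3N}$, write $Re^{\xi}=(R_1\exp(\xi_1^\times),\ldots,R_N\exp(\xi_N^\times))$. The gradient $\nabla U(R)\in\mathbb{R}^{3N}$ of a smooth function $U$ is defined by
\[
U(Re^{\xi})=U(R)+\xi^\top\nabla U(R)+O(\|\xi\|^2).
\]
A subset of a manifold is \emph{null} if it has Lebesgue measure zero in every chart. Diffeomorphisms preserve null sets.

\subsection{Graph Theory}
An undirected graph $\mathcal{G}=(\mathcal{V},\mathcal{E})$ on $\mathcal{V}=\{1,\ldots,N\}$ is a tree when it is connected and has no cycle. It then has $N-1$ edges, and each pair of vertices is joined by a unique path. The set of neighbors of $i$ is written $\mathcal{N}(i)$.

\subsection{Differential Equations}
We use two textbook facts about smooth autonomous systems (see, \textit{e.g.}, \cite{Khalil,Perko}).
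\begin{itemize}
\item \emph{Lyapunov and LaSalle.} If a smooth function $V$ has compact sublevel sets and $\dot V\le0$, then every solution exists for all $t\ge0$ and approaches the largest invariant subset of $\{\dot V=0\}$. An equilibrium at which $V$ has a strict minimum is stable.
\item \emph{Differentiability of flows.} If all solutions exist for $t\geq0$, then the time-one map $F:x(0)\mapsto x(1)$ is a diffeomorphism onto an open set. At an equilibrium, its derivative is the time-one map of the linearized system.
\end{itemize}

\section{Problem formulation}\label{sec3}

The setting is that of \cite{LFT}. Body $i\in\mathcal{V}$ has attitude $R_i\in SO(3)$, body-frame angular velocity $\omega_i\in\mathbb{R}^3$ and inertia matrix $J_i=J_i^\top>0$. Under the torque $\tau_i$, it obeys
\begin{equation}\label{dyn}
\dot R_i=R_i\omega_i^\times,\qquad J_i\dot\omega_i=-\omega_i^\times J_i\omega_i+\tau_i .
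\end{equation}
The bodies communicate over an undirected tree $\mathcal{G}$. A virtual leader, labeled $0$, holds a constant attitude $R_0\in SO(3)$ that only body $1$ can access. The goal is to have $R_i\to R_0$ and $\omega_i\to0$ for every $i$.

We write $R=(R_1,\ldots,R_N)$, stack the $\omega_i$ and $\tau_i$ into $\omega,\tau\in\mathbb{R}^{3N}$, and set $J=\diag(J_1,\ldots,J_N)$ and $W=\diag(\omega_1^\times,\ldots,\omega_N^\times)$.

\section{Main result}\label{sec4}

Orient the edges of $\mathcal{G}$ arbitrarily and number them $1,\ldots,N-1$. Adding $(0,1)$ as edge number $0$ gives a tree on $\{0,\ldots,N\}$. If edge $k$ is $(j,i)$, its relative attitude is $\bar R_k=R_j^\top R_i$. The map
\begin{equation}\label{coord}
R\longmapsto(\bar R_0,\ldots,\bar R_{N-1})
\end{equation}
is a diffeomorphism of $SO(3)^N$. Indeed, prescribe the $\bar R_k$ arbitrarily and move outward from the leader. Each edge reaches exactly one new vertex, whose attitude is determined, uniquely and smoothly, by $R_i=R_j\bar R_k$ or $R_j=R_i\bar R_k^\top$. In particular, statements about convergence, stability and null sets mean the same in the variables $(R,\omega)$ as in the relative variables used in \cite{LFT}.

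Each edge will carry a potential of the form
\[
f_A(Q)=\tfrac12\tr(A(I_3-Q)),\qquad Q\in SO(3),
\]
with $A=A^\top$. Note that $f_A(Q^\top)=f_A(Q)$ and that, by \eqref{ident},
\begin{align}
f_A(Q\exp(x^\times))={}&f_A(Q)+x^\top\psi(AQ)\nonumber\\
&+\tfrac14x^\top\big(\tr(AQ)I_3-AQ\big)x\nonumber\\
&+O(\|x\|^3).\label{taylor}
\end{align}

\begin{lemma}\label{le1}
Let $A=A^\top>0$ have three distinct eigenvalues. Then $f_A\ge0$, with equality only at $I_3$. The critical points of $f_A$ are the four elements of
\[
\mathcal{K}(A)=\{I_3\}\cup\{\mathcal{R}(\pi,u)\mid u\text{ a unit eigenvector of }A\}.
\]
The Hessian is nonsingular at all four, and has a negative eigenvalue at each one other than $I_3$.
\end{lemma}

\begin{proof}
After conjugating $A$ and $Q$ by a fixed rotation, we may take $A=\diag(a_1,a_2,a_3)$. Then $f_A(Q)=\frac12\sum_l a_l(1-Q_{ll})$, which gives the first claim.

By \eqref{taylor}, $Q$ is critical if and only if $AQ$ is symmetric. In that case $(AQ)^2=AQ(AQ)^\top=A^2$, so $AQ$ commutes with $A^2$, a diagonal matrix with distinct diagonal entries. Hence $AQ$ is diagonal, and so is $Q$. Conversely, every diagonal $Q$ is critical. The diagonal rotations are $\diag(\sigma_1,\sigma_2,\sigma_3)$ with $\sigma_l=\pm1$ and $\sigma_1\sigma_2\sigma_3=1$, and these form $\mathcal{K}(A)$.

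At such a point, the Hessian in \eqref{taylor} is diagonal with entries $\frac12(\sigma_la_l+\sigma_ma_m)$, $l<m$. None of them vanishes. If $Q\ne I_3$, two of the signs are $-1$ and the corresponding entry is negative.
\end{proof}

The control law of \cite{LFT} is
\begin{align}
\tau_i={}&-k_{\bar R_0}\psi(A_{i,0}R_0^\top R_i)\nonumber\\
&-k_{\bar R}\sum_{j\in\mathcal{N}(i)}\psi(A_{i,j}R_j^\top R_i)-k_\omega\omega_i .\label{control}
\end{align}
Here $k_{\bar R_0},k_{\bar R},k_\omega>0$, the matrices $A_{1,0}$ and $A_{i,j}=A_{j,i}$ are symmetric positive definite with three distinct eigenvalues each, and $A_{i,0}=0$ for $i\neq1$. Let $A_k$ be the matrix attached to edge $k$, so that $A_0=A_{1,0}$, and define
\begin{equation}\label{pot}
U(R)=k_{\bar R_0}f_{A_0}(\bar R_0)+k_{\bar R}\sum_{k=1}^{N-1}f_{A_k}(\bar R_k).
\end{equation}

\begin{lemma}\label{le2}
The torque \eqref{control} is $\tau=-\nabla U(R)-k_\omega\omega$. A point $R$ is critical for $U$ if and only if $\bar R_k\in\mathcal{K}(A_k)$ for all $k$. The Hessian of $U$ at such a point is nonsingular, and it has a negative eigenvalue unless all $\bar R_k=I_3$.
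\end{lemma}

\begin{proof}
Since $f_A(Q^\top)=f_A(Q)$, the edge joining $i$ and $j$ contributes its gain times $f_{A_{i,j}}(R_j^\top R_i)$ to $U$, whatever its orientation. Replacing $R_i$ by $R_i\exp(x^\times)$ and reading the linear term of \eqref{taylor} gives the first claim.

In the coordinates \eqref{coord}, each term of \eqref{pot} depends on its own variable. So $U$ is critical exactly when every term is, and its Hessian is block diagonal, with blocks that are positive multiples of those in Lemma \ref{le1}. A change of coordinates transforms the Hessian at a critical point by a congruence, which preserves both nonsingularity and the presence of a negative eigenvalue.
\end{proof}

The closed-loop system is therefore
\begin{equation}\label{closed}
\left\{
\begin{array}{rcl}
\dot R_i&=&R_i\omega_i^\times,\quad i\in\mathcal{V},\\
J\dot\omega&=&-WJ\omega-\nabla U(R)-k_\omega\omega .
\end{array}\right.
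\end{equation}
By Lemma \ref{le2}, its equilibria are the $4^N$ points of
\[
\mathcal{C}_v=\{(R,0)\mid \bar R_k\in\mathcal{K}(A_k),\ k=0,\ldots,N-1\}.
\]
Let $\Xi^d$ consist of the equilibrium with all $\bar R_k=I_3$, and let $\Xi^u=\mathcal{C}_v\setminus\Xi^d$ consist of those with at least one half-turn $\bar R_k=\mathcal{R}(\pi,u)$. The stable manifold $\mathcal{W}^s(x^*)$ of an equilibrium $x^*$ is the set of initial states whose trajectories converge to $x^*$.

\begin{theorem}[{\cite[Theorem 1]{LFT}}]\label{th1}
Let $\mathcal{G}$ be an undirected tree, let $R_0$ be constant, and apply the torques \eqref{control}, with gains and matrices as specified there, to the bodies \eqref{dyn}.
\begin{enumerate}
\item Every trajectory of \eqref{closed} converges to a point of $\mathcal{C}_v=\Xi^d\cup\Xi^u$.
\item Every $x^*\in\Xi^u$ is unstable, and $\mathcal{W}^s(x^*)$ is null. The equilibrium $\Xi^d$ is almost globally asymptotically stable.
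\item From every initial state outside the null set $\bigcup_{x^*\in\Xi^u}\mathcal{W}^s(x^*)$, one has $R_i(t)\to R_0$ and $\omega_i(t)\to0$ for all $i\in\mathcal{V}$.\footnote{The exceptional set is left implicit in item 3 of \cite[Theorem 1]{LFT}, which is deduced there from item 2. It cannot be reduced, since trajectories starting in it converge to $\Xi^u$.}
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{First item.} The total energy $V=U(R)+\frac12\omega^\top J\omega$ has compact sublevel sets. By Lemma \ref{le1}, it is nonnegative and vanishes only on $\Xi^d$. Since $\dot U=\omega^\top\nabla U$ and $\omega^\top W=0$,
\[
\dot V=-k_\omega\|\omega\|^2 .
\]
Hence $\Xi^d$ is stable. A solution with $\omega\equiv0$ has $\nabla U(R)=0$, so by LaSalle's principle every trajectory approaches $\mathcal{C}_v$. As this set is finite, the trajectory converges to one of its points.

\emph{Second item.} Fix $x^*=(R^*,0)\in\Xi^u$, and use the local coordinates $z=(\xi,\omega)\in\mathbb{R}^{6N}$ given by $R=R^*e^{\xi}$. Let $H$ be the Hessian of $\xi\mapsto U(R^*e^\xi)$ at $0$. By Lemma \ref{le2}, $H$ is nonsingular and $v^\top Hv<0$ for some $v\in\mathbb{R}^{3N}$.

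In these coordinates $\dot\xi=\Gamma(\xi)\omega$, where $\Gamma$ is smooth and $\Gamma(0)=I_{3N}$. The chain rule gives $\nabla U=\Gamma(\xi)^\top\partial_\xi U=H\xi+O(\|\xi\|^2)$, and $WJ\omega$ is quadratic in $\omega$. The linearization of \eqref{closed} at $x^*$ is thus
\begin{equation}\label{lin}
\dot\xi=\omega,\qquad J\dot\omega=-H\xi-k_\omega\omega .
\end{equation}
Its energy
\[
E(z)=\tfrac12\xi^\top H\xi+\tfrac12\omega^\top J\omega
\]
satisfies $\dot E=-k_\omega\|\omega\|^2$ along \eqref{lin}. A solution of \eqref{lin} with $\omega\equiv0$ on $[0,1]$ has $H\xi=0$, and so is the zero solution. Therefore, if $F$ is the time-one map of \eqref{closed}, the matrix $G=DF(0)$ satisfies
\begin{equation}\label{strict}
E(Gz)<E(z)\quad\text{for all }z\neq0 .
\end{equation}
By homogeneity and compactness of the unit sphere, there is $\varepsilon>0$ such that \eqref{strict} holds for every matrix $G$ with $\|G-DF(0)\|\le\varepsilon$.

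Choose a closed ball $\mathbb{B}$ centered at $z=0$, so small that $\mathbb{B}$ and $F(\mathbb{B})$ lie in the chart, $\mathbb{B}$ contains no other equilibrium, and $\|DF-DF(0)\|\le\varepsilon$ on $\mathbb{B}$. For $z,z'\in\mathbb{B}$,
\[
F(z)-F(z')=\Big(\int_0^1DF(z'+s(z-z'))\,ds\Big)(z-z'),
\]
and the integral is within $\varepsilon$ of $DF(0)$. Consequently,
\begin{equation}\label{key}
E(F(z)-F(z'))\le E(z-z')\quad\text{for all }z,z'\in\mathbb{B}.
\end{equation}

Consider the compact set $\mathcal{T}=\bigcap_{n\ge0}F^{-n}(\mathbb{B})$ of points whose iterates never leave $\mathbb{B}$. By the first item, the iterates of any such point converge to an equilibrium in $\mathbb{B}$, that is, to $0$. Iterating \eqref{key}, we obtain for all $z,z'\in\mathcal{T}$
\begin{equation}\label{nonneg}
E(z-z')\ \ge\ \lim_{n\to\infty}E(F^n(z)-F^n(z'))=0 .
\end{equation}
On the other hand, $E$ is negative on all nonzero multiples of $(v,0)$. So each line parallel to $(v,0)$ meets $\mathcal{T}$ in at most one point, and $\mathcal{T}$ is null by Fubini's theorem.

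If $x^*$ were stable, $\mathcal{T}$ would contain a neighborhood of $x^*$. Hence $x^*$ is unstable. A trajectory converging to $x^*$ eventually stays in $\mathbb{B}$, so
\[
\mathcal{W}^s(x^*)\subset\bigcup_{n\ge0}F^{-n}(\mathcal{T}).
\]
This countable union is null, because each $F^n$ is a diffeomorphism onto an open set. Since $\Xi^u$ is finite, the first item now shows that almost every trajectory converges to $\Xi^d$, whose stability was proved above.

\emph{Third item.} Every trajectory that does not converge to a point of $\Xi^u$ converges to $\Xi^d$. Inverting \eqref{coord} shows that this is the state $R_1=\cdots=R_N=R_0$, $\omega=0$.
\end{proof}

\begin{remark}
The coordinates \eqref{coord} take the place of both rank arguments in \cite{LFT}, one for the equilibria and one for the kernel of the Jacobian. Inequality \eqref{key} takes the place of the Chetaev argument, the two eigenvalue exclusions and the stable manifold theorem. Passing to the time-one map is what makes the plain energy sufficient. The derivative $\dot E$ is only semidefinite, whereas the loss of energy over a unit of time is definite, and therefore survives the nonlinear terms.
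\end{remark}

\begin{remark}
The hyperbolicity established along the way in \cite{LFT} is not needed here, but it also follows from \eqref{strict}. If $DF(0)w=\mu w$ for a complex vector $w\neq0$, applying \eqref{strict} to the real and imaginary parts of $w$ and adding gives $(|\mu|^2-1)\,\bar w^\top\diag(H,J)\,w<0$. Thus $|\mu|\ne1$, and $\mathcal{W}^s(x^*)$ is the stable manifold of a hyperbolic equilibrium in the usual sense.
\end{remark}

\section{Example}\label{sec5}

Simulations of \eqref{control} can be found in \cite{LFT}. Here we only exhibit the direction $v$ for the seven-body network used there. Its edges are $\{1,3\}$, $\{3,5\}$, $\{4,5\}$, $\{3,6\}$, $\{6,7\}$ and $\{2,7\}$, with $k_{\bar R}=2$ and $A_{3,6}=\diag(5,7,8)$.

Let $e_1=[1\ 0\ 0]^\top$. Consider the undesired equilibrium with $R_i^*=R_0\mathcal{R}(\pi,e_1)$ for $i\in\{2,6,7\}$ and $R_i^*=R_0$ otherwise. Take $v_i=e_1$ for $i\in\{2,6,7\}$ and $v_i=0$ otherwise. Moving along $v$ turns the branch $\{2,6,7\}$ as a whole, and changes only the relative attitude on the edge $\{3,6\}$. Hence
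\[
U(R^*e^{sv})=15(1+\cos s),\qquad v^\top Hv=-15 .
\]
By \eqref{nonneg}, among nearby initial states whose coordinates differ by multiples of $(v,0)$, at most one has a trajectory that stays near this equilibrium.

\section{Conclusion}\label{sec6}

We have given an elementary proof of the almost global synchronization theorem of \cite{LFT}, for a constant reference and an undirected tree. The tree structure serves to separate the variables in the potential. The distinct eigenvalues of the weighting matrices make its critical points finite in number and nondegenerate. The remaining steps rest on the dissipation of energy, which gives convergence when applied to one trajectory, and gives instability and measure zero when applied to the difference of two.

\begin{thebibliography}{99}

\bibitem{Bhat}
S.~P. Bhat and D.~S. Bernstein, ``A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon,'' \emph{Systems \& Control Letters}, vol.~39, no.~1, pp.~63--70, 2000.

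\bibitem{LFT}
Y.~Li, J.-e. Feng, and A.~Tayebi, ``A leader-follower approach for the attitude synchronization of multiple rigid body systems on $SO(3)$,'' arXiv:2601.19086, 2026.

\bibitem{Leaderless}
M.~Boughellaba, S.~Berkane, and A.~Tayebi, ``Global attitude synchronization for heterogeneous multi-agent systems on $SO(3)$,'' arXiv:2501.11188, 2025.

\bibitem{LFT2}
Y.~Li, J.-e. Feng, and A.~Tayebi, ``Leader-follower attitude synchronization of rigid-body systems on $SO(3)$,'' arXiv:2609.25580, 2026.

\bibitem{ABT}
M.~Afshari, M.~Boughellaba, and A.~Tayebi, ``Velocity-free attitude synchronization using vector measurements,'' arXiv:2609.14752, 2026.

\bibitem{WKK}
J.~Welde, M.~D. Kvalheim, and V.~Kumar, ``A compositional approach to certifying the almost global asymptotic stability of cascade systems,'' arXiv:2303.15535, 2023.

\bibitem{Kod}
D.~E. Koditschek, ``The application of total energy as a Lyapunov function for mechanical control systems,'' \emph{Contemporary Mathematics}, vol.~97, pp.~131--157, 1989.

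\bibitem{BL}
F.~Bullo and A.~D. Lewis, \emph{Geometric Control of Mechanical Systems}. Springer, 2004.

\bibitem{Lew}
J.~Lewowicz, ``Lyapunov functions and topological stability,'' \emph{Journal of Differential Equations}, vol.~38, pp.~192--209, 1980.

\bibitem{Zgl}
P.~Zgliczy\'nski, ``Covering relations, cone conditions and the stable manifold theorem,'' \emph{Journal of Differential Equations}, vol.~246, pp.~1774--1819, 2009.

\bibitem{Khalil}
H.~K. Khalil, \emph{Nonlinear Systems}, 3rd~ed. Prentice Hall, 2002.

\bibitem{Perko}
L.~Perko, \emph{Differential Equations and Dynamical Systems}, 3rd~ed. Springer, 2001.

\end{thebibliography}

\end{document}
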